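\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\ka}{\kappa}
\newcommand{\ep}{\epsilon}
\newcommand{\lag}{{\cal L}}
\newcommand{\PV}{{\rm P}\!\!\int}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{\Large\bf The limits of trapping for partition function zeros\\
in chiral unitary ensembles with convex potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian chiral unitary ensemble the mass zeros of the one-flavour
partition function are trapped between the most probable positions of the
quenched Dirac eigenvalues. We determine how much of this property survives
for an arbitrary even convex potential. At fixed topological charge and for
$k\le N/2$, the largest possible shift between the two sequences at the $k$th
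of $N$ eigenvalues is $\frac18\log[\log(2N)/\log(2N/k)]+O(1)$ levels. The
shift is therefore uniformly bounded for $k\le N^{1-\ep}$, with $\ep>0$ fixed,
but can reach $\frac18\log\log N+O(1)$ in the bulk. A single continuously
differentiable convex potential, arbitrarily close to the Gaussian one,
attains the bulk rate along a subsequence of $N$. The constant $\frac18$ comes
from a Hardy inequality for the level spacings.
\end{abstract}

\section{Introduction}

Chiral symmetry breaking can be read off from the small eigenvalues of the
Dirac operator \cite{BC}, or from the Yang--Lee zeros \cite{YL} of the
partition function in the quark mass. Leutwyler and Smilga \cite{LS} noticed
that the two sets of numbers nearly coincide for one flavour. Jackson, Lang,
Oswald and Splittorff \cite{JLOS} made this exact within Gaussian chiral random
matrix theory \cite{SV}: for every matrix size, the zeros alternate with the
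coordinates of the maximum of the quenched joint eigenvalue distribution. They
called this trapping, and they proposed that such a correspondence might hold
far more generally. Since microscopic correlations do not depend on the choice
of a regular potential \cite{ADMN}, it is natural to ask whether trapping does.

The most favourable general setting is that of convex potentials. The joint
distribution is then log-concave, its maximum is unique, and the spectrum has
no gaps. In the language of approximation theory, one is comparing weighted
Fekete points with zeros of orthogonal polynomials. For the classical weights
both are explicit, by the work of Stieltjes \cite{Sz}. In general the zeros are
in equilibrium in a modified field which depends on the polynomial itself
\cite{Is,Ho}, and few other Fekete sets are known \cite{DP}. Precise
asymptotics of the zeros are available under regularity assumptions on the
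potential \cite{LL,To}. General discrepancy theorems \cite{Bl} turn power-law
estimates for a polynomial and its derivative into errors of $(\log N)^2$
levels. We know of no earlier example of a convex potential with an unbounded
shift, and of no sharp bound for the whole convex class.

Here we find the worst case up to an additive constant. The mechanism is
simple. The maximum of the joint distribution feels the external force only at
$N$ points, while the partition function feels it everywhere. The curvature of
the potential can thus be moved about inside each level spacing without
displacing the maximum, and this does displace the zeros. But curvature also
compresses the levels, which leaves less room in which to move it. A Hardy
inequality decides the competition.

In section 2 we state the results and reduce them to a symmetric log-gas. In
section 3 we prove a sharp discrepancy bound for the most probable eigenvalues.
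Section 4 supplies an auxiliary estimate for the zeros. The extremal potentials
are constructed in section 5, and section 6 contains our conclusions.

\section{Chiral ensembles with a convex potential}

\subsection{The lag of the zeros}

Let $V:\mathbb R\to\mathbb R$ be even, convex and non-constant. It may depend
on $N$. In the sector of topological charge $\nu\in\{0,1,2,\ldots\}$ the
positive Dirac eigenvalues $\la_1<\dots<\la_N$ have the quenched density
\be\label{P}
P(\la)\propto\prod_{k}\la_k^{2\nu+1}e^{-V(\la_k)}
\prod_{j<k}(\la_k^2-\la_j^2)^2 .
\ee
Since $\log P$ is strictly concave, it has a unique maximum
$\bar\la_1<\dots<\bar\la_N$. By Heine's formula \cite{Sz} the one-flavour
partition function is
\be
Z(m)=m^\nu\Big\langle\prod_k(m^2+\la_k^2)\Big\rangle
=m^\nu\prod_k(m^2+z_k^2),\qquad 0<z_1<\dots<z_N,
\ee
where the $z_k^2$ are the zeros of the $N$th orthogonal polynomial for
$t^\nu e^{-V(\sqrt t)}$ on $t>0$. We define the lag $\lag_k$ at level $k$, and
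the quantity with which it will be compared, by
\be
\lag_k=\#\{j:z_j\le\bar\la_k\}-k,\qquad
\Omega_k=\frac18\log\frac{\log(2N)}{\log(2N/k)} .
\ee
The trapping found in \cite{JLOS} for $V=N\la^2$ is the statement $\lag_k=-1$.

\begin{theorem}
There is a constant $C_\nu$, depending only on $\nu$, such that
\[
|\lag_k|\le\Omega_k+C_\nu
\]
for every even, convex, non-constant $V$ and all $1\le k\le N$. Conversely,
whenever $1\le k\le N/2$ there is a smooth even $V$ with $V''\ge2N$ for which
$\lag_k\ge\Omega_k-C_\nu$.
\end{theorem}

\begin{theorem}
For every $\ep>0$ there is an even $v\in C^1(\mathbb R)$, smooth away from
$\pm1$, with $v(x)-x^2$ convex and $\sup|v'(x)-2x|<\ep$, such that for $V=Nv$
and every fixed $\nu$
\[
\limsup_{N\to\infty}\frac{\max_k|\lag_k|}{\log\log N}=\frac18 .
\]
\end{theorem}

Unless stated otherwise, the constants in $C$, $O(\cdot)$, $\lesssim$ and
$\asymp$ are absolute. The $z_k$ and $\bar\la_k$ converge when $V$ is
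approximated by its mollifications, so in the upper bound we may take $V$
smooth. We may also assume $N\ge3$.

\subsection{Removal of the topological charge}
\label{sect:red}

The maximum of (\ref{P}) solves
\be\label{max}
V'(\la_k)=\frac{2\nu+1}{\la_k}+\sum_{j\ne k}
\Big(\frac2{\la_k-\la_j}+\frac2{\la_k+\la_j}\Big).
\ee
Displaying $\nu$ as a superscript, we claim that
\be\label{nu}
\bar\la_k^{(0)}\le\bar\la_k^{(\nu)}\le\bar\la_{k+\nu}^{(0)},
\ee
the second inequality for $k\le N-\nu$. Suppose that
$\bar\la_k^{(\nu)}-\bar\la_{k+\nu}^{(0)}$ has a positive maximum at $k$, and
compare the equations for these two coordinates. Each bracket in (\ref{max})
increases with $\la_j$, and decreases when $\la_j$ and $\la_k$ are translated
together. So the term $j\le N-\nu$ of the first equation is at most the term
$j+\nu$ of the second. The terms $j>N-\nu$ of the first are negative, and its
term $2\nu/\la_k$ is dominated by the terms $j\le\nu$ of the second. Hence
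$V'(\bar\la_k^{(\nu)})<V'(\bar\la_{k+\nu}^{(0)})$, which contradicts convexity.
The first inequality follows in the same way, without the shift of index.

Put $n=2N$. The points $\pm\bar\la_k^{(0)}$, ordered as $y_1<\dots<y_n$, solve
\be\label{fek}
V'(y_i)=\sum_{j\ne i}\frac2{y_i-y_j}.
\ee
By concavity they maximize $\prod_ie^{-V(y_i)}\prod_{i<j}(y_i-y_j)^2$.

Let $p_n$ be the monic orthogonal polynomial of degree $n$ for $e^{-V}$ on
$\mathbb R$. Its positive zeros are the $z_k$ for the exponent $\nu=-1/2$. The
$z_k$ increase with $\nu$ by Markov's theorem, and those for $\nu$ and $\nu+1$
interlace by Christoffel's formula \cite{Sz}. Their counting function thus
differs by at most $\nu+1$ from that of the positive zeros of $p_n$.

\subsection{The equilibrium density}

We use the following classical facts for smooth, even, convex $V$
(\cite[Ch.~IV]{ST}, \cite[Ch.~2]{LL}). The equilibrium measure of mass $n$ is
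supported on $[-b,b]$ and has a bounded density $\rho$, where
\be\label{eq}
\int_{-b}^b\frac{tV'(t)\,dt}{\sqrt{b^2-t^2}}=4\pi N,\qquad
\rho(x)=\frac1{2\pi^2}\int_{-b}^bG_0(x,t)V''(t)\,dt ,
\ee
and $\sinh G_0(x,t)=\sqrt{(b^2-x^2)(b^2-t^2)}/(b|x-t|)$. (This is the usual
formula for $\rho$, integrated by parts.) Set
\[
\Phi(x)=\int_0^x\rho,\qquad W(z)=\exp\int\log(z-t)\rho(t)\,dt .
\]
The function $W$ is analytic off $[-b,b]$. After adding a constant to $V$ we
have $e^{-V}\le|W|^{-2}$ on $\mathbb R$, with equality on $[-b,b]$. The maximum
principle for $\prod_{j<n}(z-y_j)/W(z)$ then shows that $y_n\le b$.

We also need the Green and Poisson kernels of the half-Laplacian on an
interval \cite{BGR}, applied to odd functions. If $D$ is odd, bounded and
Lipschitz, and $2\PV D'(t)\,dt/(x-t)=R(x)$ on $(-\alpha,\alpha)$, then for
$0<x<\alpha$
\be\label{green}
D(x)=\frac1{2\pi^2}\int_0^\alpha G(x,t)R(t)\,dt
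+\int_\alpha^\infty\Pi(x,t)D(t)\,dt .
\ee
Here $\Pi\ge0$, $\int\Pi\,dt\le1$, and
\be\label{G}
G(x,t)=\log\coth\frac{|w(x)-w(t)|}2,\qquad
w(x)=\log\frac{x}{\sqrt{\alpha^2-x^2}} .
\ee

In the next two sections we prove, for $1\le k\le N$ and $x>0$,
\begin{align}
|\Phi(y_{N+k})-k|&\le\Omega_k+C,\label{A}\\
|\Phi(x)-\#\{\mbox{zeros of $p_n$ in }(0,x]\}|&\le C.\label{B}
\end{align}
Since $\Omega_{k+1}-\Omega_k=O(1)$, these estimates and section \ref{sect:red}
give the upper bound of Theorem 1.

\section{The most probable eigenvalues}

\subsection{A Hardy identity for the spacings}

We call $I_i=[y_i,y_{i+1}]$ a gap, and write
\[
g_i=|I_i|,\qquad\ell_i=\log g_i,\qquad
\tau_i=\tfrac12g_i\,[V'(y_{i+1})-V'(y_i)]\ge0 .
\]
For a function $\phi$, the symbol $\phi_i$ denotes its mean on $I_i$.
Subtraction of consecutive equations (\ref{fek}) gives
\be\label{t1}
\tau_i=2-\sum_{j\ne i,i+1}\frac{g_i^2}{(y_j-y_i)(y_j-y_{i+1})}.
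\ee
Hence $\tau_i\le2$, neighbouring gaps differ by a factor less than $3$, and
only $O(1+r^2)$ points lie within distance $rg_i$ of $I_i$. If we pair instead
the term $j+1$ of one equation with the term $j$ of the other, we get
\be\label{t2}
\tau_i=\beta_i+\sum_{j\ne i}\ka_{ij}\Big(1-\frac{g_i}{g_j}\Big),
\ee
where
\[
\ka_{ij}=\frac{g_ig_j}{(y_i-y_j)(y_{i+1}-y_{j+1})},\qquad
\beta_i=\frac{g_i}{y_{i+1}-y_1}+\frac{g_i}{y_n-y_i}.
\]
Let $d_{ij}$ be the distance between the midpoints of $I_i$ and $I_j$. Then
$\ka_{ij}\asymp g_ig_j/d_{ij}^2$, so that
$\sum_{j:d_{ij}\ge r}\ka_{ij}\lesssim g_i/r$. By (\ref{t2}) we also have
$\sum_j\ka_{ij}(1+g_i/g_j)\lesssim1$.

Multiplying (\ref{t2}) by $\phi_i^2$ and summing, we obtain the exact identity
\be\label{hardy}
\sum_i\tau_i\phi_i^2+\sum_{i<j}\ka_{ij}
\Big(\phi_i\sqrt{\frac{g_i}{g_j}}-\phi_j\sqrt{\frac{g_j}{g_i}}\Big)^2
=\sum_{i<j}\ka_{ij}(\phi_i-\phi_j)^2+\sum_i\beta_i\phi_i^2\equiv H[\phi].
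\ee
This is a ground state representation in the sense of \cite{FS}, with the
inverse spacing as ground state. Its first term will give the constant
$\frac18$. Its second term controls $\ell$, as in Moser's estimate for the
logarithm of a supersolution \cite{Mo}.

\subsection{Regularity of the spacings}

Fix $c\in(0,y_n)$ and $0<\de\le\de_*=(y_n-c)/10$. Let
$y_{i_0}\le c<y_{i_0+1}$ and $g=g_{i_0}$. Put $B_r=[c-r\de,c+r\de]$, and write
$i\in B_r$ if $I_i$ meets $B_r$.

If a gap longer than $\de/10$ meets $B_8$, then $B_8$ meets only $O(1)$ gaps,
each of length $\gtrsim\de$. We call this the coarse case. In it the estimates
(\ref{e1}), (\ref{e0}) and (\ref{e4}) below are immediate, and the others are
not needed. We assume from now on that the case is not coarse.

By Jensen's inequality, $\ka_{ij}(\phi_i-\phi_j)^2$ is at most a constant times
the integral of $(\phi(s)-\phi(t))^2/(s-t)^2$ over $I_i\times I_j$. A piecewise
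linear cutoff equal to $1$ on $B_5$ and to $0$ off $B_6$ therefore has
$H[\phi]\lesssim1$. Now (\ref{hardy}) yields
\be\label{e1}
\sum_{i\in B_4}\tau_i+\sum_{i,j\in B_4}\ka_{ij}\sinh^2\frac{\ell_i-\ell_j}2
+\sum_{i\in B_2,\,j\notin B_4}\ka_{ij}\Big(1+\frac{g_i}{g_j}\Big)\lesssim1 .
\ee

Regard $\ell$ as a step function. For $i<j$ in $B_4$, cut $[y_i,y_{j+1}]$ into
intervals whose lengths are halved successively towards both ends, stopping at
the first ones inside $I_i$ and $I_j$. Each gap meets $O(1)$ of them and is not
much longer than those it meets. The squared difference of the means of $\ell$
on two adjacent intervals is $\lesssim\sum\ka_{pq}(\ell_p-\ell_q)^2$, summed
over the gaps which meet them. By the Cauchy--Schwarz inequality,
\[
(\ell_i-\ell_j)^2\lesssim\log\frac{(y_{j+1}-y_i)^2}{g_ig_j}
\sum_{i\le p<q\le j}\ka_{pq}(\ell_p-\ell_q)^2 .
\]
Let $o_{i,m}$ be the oscillation of $\ell$ over the indices of $B_4$ in
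$[i-m,i+m]$. In that window the logarithm is $\lesssim\log2m+o_{i,m}$. Each
pair $p,q$ belongs to $O(m)$ windows, so (\ref{e1}) implies
\be\label{e2}
o_{i,m}\lesssim\sqrt{\log2m},\qquad\sum_io_{i,m}^2\lesssim m^{1+\ep}.
\ee
Here and in the rest of this section $m^\ep$ stands for a factor
$e^{C\sqrt{\log2m}}$. In particular, for $i,j\in B_4$ with $|i-j|=m$, both
$g_j/g_i$ and $d_{ij}/(mg_i)$ lie between $m^{-\ep}$ and $m^\ep$. Also
\be\label{e0}
\log(\de/g)\lesssim\log n .
\ee

Call $\phi$ admissible if it is supported in $B_2$ and
$|\phi'(t)|\lesssim1/(|t-c|+g)$. Its oscillation on $I_i$ is then
$\lesssim(1+|i-i_0|)^{-9/10}$, a sequence with bounded $l^{4/3}$ norm. The
inequalities of Young and H\"older give
\be\label{e3}
\sum_i(\phi_{i+m}-\phi_i)^2\lesssim m^{3/2},\qquad
|\phi_{i+m}-\phi_i|\lesssim m^{1/4}.
\ee

Let $\Psi(t)=\log^+[\de/(|t-c|+g)]$. For $1$-Lipschitz $\Theta$ with
$\Theta(0)=0$ we claim that
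\be\label{e4}
H[\Theta\circ\Psi]\le\pi^2\int_0^{\Psi(c)}\Theta'(u)^2\,du+C .
\ee
The function $\phi=\Theta\circ\Psi$ is admissible. The terms of $H$ which
contain $\beta_i$ or an index outside $B_4$ contribute
$O(\de^{-1}\int\phi^2)=O(1)$. In the other terms
$\ka_{ij}/(g_ig_j)\le(1+Cm^{-1+\ep})/(s-t)^2$ on $I_i\times I_j$. By (\ref{e3})
the corrections add up to $O(\sum_mm^{-3+\ep}m^{3/2})=O(1)$. What remains is at
most $\frac12\iint(\phi(s)-\phi(t))^2(s-t)^{-2}ds\,dt$. This equals $\pi$ times
the least Dirichlet integral of an extension of $\phi$ to the upper half plane.
The extension which is radial about $c$ gives (\ref{e4}), because
$|t-c|\,|\Psi'(t)|\le1$.

For $\Theta(u)=\min(u,u^{1/3})$ the right side of (\ref{e4}) is bounded. When
$\ell_i\ge\ell_j$, the bracket on the left of (\ref{hardy}) differs from
$2\phi_i\sinh\frac12(\ell_i-\ell_j)$ by at most $|\phi_i-\phi_j|$. Hence
$\sum\ka_{ij}\min(\phi_i,\phi_j)^2(\ell_i-\ell_j)^2\lesssim1$. Repeating the
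proof of (\ref{e2}), and using (\ref{e3}) to move the weight within a window,
we find $\sum_i(1+\Psi_i)^{2/3}o_{i,m}^2\lesssim m^{7/6+\ep}$. Therefore
\be\label{e5}
\sum_i(1+\Psi_i)\,o_{i,m}^3\lesssim m^{7/4+\ep}.
\ee

We need one cancellation. Suppose that $c=y_{i_0}$. Let $\eta$ be a smooth
probability density of fixed shape, symmetric about $c$ and supported within
$g/100$ of $c$. The function
\[
\psi^0(t)=\int\eta(s)\log^+\frac\de{|t-s|}\,ds
\]
is admissible, and we claim that
\be\label{e6}
\int(\psi^0)'\,\ell\,dt=O(1).
\ee
Insert $1-e^x=-x+O(\sinh^2\frac x2)$ in (\ref{t2}). By (\ref{e1}), the numbers
$\sum_{j\in B_4}\ka_{ij}(\ell_j-\ell_i)$, $i\in B_2$, have bounded $l^1$ norm.
Test them against $1_{t>c}\,(1-(t-c)/\de)_+$ and symmetrize. This function
differs from $1_{t>c}$ by one with Lipschitz constant $1/\de$, whose
contribution is $O(1)$ by (\ref{e1}) and Cauchy--Schwarz. Thus
\[
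\sum_{i<i_0\le j;\ i,j\in B_4}\ka_{ij}(\ell_j-\ell_i)=O(1).
\]
Replace $\ka_{ij}$ by the integral of $(t-s+g)^{-2}$ over $s\in I_i$,
$t\in I_j$. There are at most $m$ pairs with $j-i=m$, each with error
$O(m^{-3+\ep})$. After subtraction of a constant, $\ell$ has bounded mean
square on the gaps of $B_4$, again by (\ref{e1}). One integration therefore
gives
\[
\int_0^{2\de}\frac{\ell(c+r)-\ell(c-r)}{r+g}\,dr=O(1).
\]
Now $(\psi^0)'$ is odd about $c$, and
$(\psi^0)'(c+r)=-1/(r+g)+O(g/(r+g)^2+1/\de)$. The numerator above is
$O(\sqrt{\log(2+r/g)})$ and has bounded mean square. This proves (\ref{e6}).

\subsection{The residual force}

Spread a unit charge over each gap, and set
\[
\sigma=\sum_i\frac{1_{I_i}}{g_i},\qquad
U(t)=2\PV\frac{\sigma(s)\,ds}{t-s},\qquad R=U-V' .
\]
Let $\psi$ be either a function supported in $B_2$ with $|\psi'|\le1/\de$, or
the function $\psi^0$ (with $c=y_{i_0}$ and $g\le60\de$). We shall show that
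\be\label{local}
\Big|\int\psi R\Big|\le\sum_i\tau_i\,|\psi|_i+C .
\ee

On $I_i$ write
\be\label{split}
R=(T_i-V')+(U-U_i)+E_i/g_i ,
\ee
where $T_i=\frac12[V'(y_i)+V'(y_{i+1})]$ and $E_i=g_i(U_i-T_i)$. By convexity
$|T_i-V'|\le\tau_i/g_i$, which accounts for the sum in (\ref{local}).

Since $U(t)=2\PV(\sigma(s)-1/g_i)\,ds/(t-s)$ on $I_i$, we have
\[
\int_{I_i}|U-U_i|\lesssim e_i\equiv\beta_i+\sum_j\ka_{ij}|g_i/g_j-1|\lesssim1 .
\]
For the third term, (\ref{fek}) gives
\be\label{E}
E_i=\sum_{j<i}F_{ij}-\sum_{j>i}F_{ij}+O(\beta_i),\qquad
F_{ij}=F\Big(\frac{{\rm dist}(I_i,I_j)}{g_i},\frac{g_j}{g_i}\Big).
\ee
Here $\frac12F(X,Y)$ is the mean of $1/(X+s+Yt)$ over the unit square minus its
mean over the four corners. For $X=0$ the infinite corner is counted as zero.
For $X>0$ the error formula of the trapezoidal rule shows that
$|F|\lesssim(1+|Y|^2)/|X|^3$, also when $|\arg X|,|\arg Y|\le\pi/4$. By
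Cauchy's estimates the same bound holds for derivatives in $\log X$ and
$\log Y$. With (\ref{t1}) we get
$\sum_{j:d_{ij}\ge r}|F_{ij}|\lesssim g_i/r$. It follows that
\be\label{crude}
\int_{I_i}|R|\lesssim1\quad\mbox{for every }i,
\ee
which settles the coarse case.

Otherwise, (\ref{e1}) shows that $\sum_{i\in B_2}e_i^2\lesssim1$. The second
term of (\ref{split}) has mean zero on $I_i$, so it contributes at most
$C\sum_ie_i\,{\rm osc}_{I_i}\psi\lesssim1$. It remains to prove that
$\sum_i\psi_iE_i=O(1)$.

Keep $\ell_j$ for $j\in B_4$, and continue it to all $j\in\mathbb Z$ by its two
end values. For $i\in B_2$ this changes the sums in (\ref{E}) by
$O(g_i/\de)$, and $\sum_i|\psi_i|g_i/\de\lesssim1$. The terms $O(\beta_i)$ are
harmless for the same reason. Now $F_{i,i+m}$ and $F_{i,i-m}$ are one and the
same function of $x_p=\ell_{i\pm p}-\ell_i$, $0\le p\le m$, with
$X=\sum_{0<p<m}e^{x_p}$ and $Y=e^{x_m}$. Its Taylor expansion has the form
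\[
{\rm const}+\sum_pa_{mp}x_p+\sum_{p<q}a_{mpq}(x_p-x_q)^2
+O(m^{-3+\ep}o_{i,m}^3),
\]
where $\sum_p|a_{mp}|+\sum_{p<q}|a_{mpq}|\lesssim m^{-3}$. (For $m=1$ we use
$\frac13\le Y\le3$.) The constants cancel in (\ref{E}), and the remainders are
summable by (\ref{e5}). For the quadratic terms, a shift of the summation index
gives
\[
\sum_i\psi_i\big[(\ell_{i-p}-\ell_{i-q})^2-(\ell_{i+p}-\ell_{i+q})^2\big]
=\sum_i(\psi_{i+p+q}-\psi_i)(\ell_{i+p}-\ell_{i+q})^2 ,
\]
which is $O(m^{5/4+\ep})$ by (\ref{e2}) and (\ref{e3}).

For the linear terms we use $\int\psi'\ell=O(1)$. This is (\ref{e6}) for
$\psi^0$, and it follows from the mean square bound on $\ell$ in the Lipschitz
case. As $\sum_i(\ell_{i+1}-\ell_i)^2\lesssim1$, summation by parts and
(\ref{e3}) give $\sum_i\psi_{i+s}(\ell_{i+1}-\ell_i)=O(1+|s|^{3/4})$. Hence
$\sum_i\psi_i(\ell_{i+p}-\ell_{i-p})=O(m^{7/4})$. Both bounds are summable
against $m^{-3}$, and (\ref{local}) is proved.

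By (\ref{e1}) the right side of (\ref{local}) is $O(1)$ in the Lipschitz case.
To evaluate it for $\psi^0$, take
\[
c=y_{N+k},\qquad 1\le k<N,\qquad\de=\tfrac1{10}\min(c,y_n-c),
\]
so that $g\le60\de$, and put $\Lambda=1+\log(\de_*/\de)$. We first note that
\be\label{Lam}
\Lambda\gtrsim\log(2N/k).
\ee
Indeed, at most $k+1$ gaps meet $[c-\de,c]$, so their squares add up to at
least $\de^2/(k+1)$. Pair them with the $N-1$ negative gaps in the last sum of
(\ref{e1}). This gives $N/(k+1)\lesssim(y_n/\de)^2$, which proves (\ref{Lam})
for $c\le y_n/2$. For larger $c$ the same argument at the point $y_n/2$ gives
$k\gtrsim N$.

Now apply (\ref{e4}) at the scale $\de_*$ with
$\Theta(u)=\min(u/\sqrt\Lambda,\sqrt u)$. Since
$\Theta(u)^2\ge(u-\Lambda)_+$, the resulting $\phi$ satisfies
$\psi^0_i\le\phi_i^2+C$. By (\ref{hardy}), (\ref{e1}), (\ref{e0}),
(\ref{local}) and (\ref{Lam}),
\be\label{main}
\Big|\int\psi^0R\Big|\le\frac{\pi^2}4\log^+\frac{C\log n}\Lambda+C
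\le2\pi^2\Omega_k+C' .
\ee

\subsection{Summation over scales}

The function $D(x)=\int_0^x(\sigma-\rho)$ satisfies (\ref{green}) both for
$\alpha=y_n$ and for $\alpha=b$. We have $D\ge-\frac12$ beyond $y_n$ and
$D=-\frac12$ beyond $b$. Thus the first choice bounds $\int\eta D$ from below,
and the second bounds it from above. Write
$\int\eta(s)G(s,t)\,ds=\psi^0(t)+\psi^1(t)$.

Choose a partition of unity $\chi_p$ on $(0,y_n)$, with $\chi_p$ supported
within $2\de_p$ of a point $c_p$, where $\de_p=\frac1{10}\min(c_p,y_n-c_p)$. We
take $|\chi_p'|\lesssim1/\de_p$, and $O(1)$ pieces for each dyadic range of
$\de_p$. Since $w'(x)\asymp1/\min(x,\alpha-x)$, formula (\ref{G}) shows that on
the support of $\chi_p$
\[
|\psi^1|+\de_p|(\psi^1)'|\lesssim\Gamma_p\equiv
\min\Big(G(c,c_p),\ 1+\log\frac{\min(c,\alpha-c)}\de\Big).
\]
By (\ref{local}) this piece contributes $O(\Gamma_p)$ to $\int\psi^1R$.

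Put $h=\min(y_n,\alpha-y_n)$. The pieces with $y_n-c_p\ge h/2$ have
$\Gamma_p\lesssim\min(1,G(c,c_p))$, and there are $O(1)$ of them per unit
length in $w$. Their total is $O(1)$, as $G$ decays exponentially in $w$. For
$\alpha=y_n$ there are no other pieces.

For $\alpha=b$ let $g_*=g_{n-1}$. At $t=y_n+xg_*$, $x>0$, we use
$V'(t)\ge V'(y_n)$ and compare $U(t)$ term by term with (\ref{fek}), to find
\[
R(t)\le\frac2{g_*}\Big[\log\Big(1+\frac1x\Big)+\frac1{1+x}-1\Big].
\]
The positive part of this has bounded integral, and $R\le-1/(2g_*)$ for
$x\ge3$. If $h\le12g_*$, then $|\psi^1|\lesssim1$, and everything which remains
contributes at most $C$ by (\ref{crude}).

If $h>12g_*$, put $\Gamma=\min(1,G(c,y_n))$. For $|t-y_n|\le2h/3$ we have
$\min(1,G(c,t))\asymp\Gamma$. Treat the remaining pieces inside $I_{n-1}$
together, by (\ref{crude}). There are $O(\log(h/g_*))$ others, each with
$\Gamma_p\lesssim\Gamma\log(h/g_*)$. All of these, with the positive part of
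$R$ beyond $y_n$, contribute at most $C\Gamma\log^2(h/g_*)$. The interval
$(y_n+3g_*,y_n+h/2)$ contributes at most $-\Gamma h/(Cg_*)$. The sum is again
bounded above.

Together with (\ref{main}) this proves $|\int\eta D|\le\Omega_k+C$ for
$1\le k<N$. The density $\eta$ is supported in the two gaps next to $y_{N+k}$,
and $\Phi$ increases from $0$ to $N$. Hence (\ref{A}) follows.

\section{The zeros of the partition function}

We now prove the auxiliary estimate (\ref{B}). It is needed with an absolute
constant, because our extremal potentials vary on the scale of the level
spacing. The tools are the discretization of the equilibrium measure and
Szeg\H o's extremal problem, as in \cite{LL,To}. We use them at all scales
above a point, somewhat in the spirit of \cite{BD}. Rescale so that $b=1$. The
letter $\gamma$ denotes small absolute exponents.

\subsection{Discretization of the density}

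Let $I\subset[-1,1]$ be an interval, with mass $\rho(I)$ and mean density
$\rho_I$. Three properties will be used:
\begin{itemize}
\item[(a)] A subinterval of length $s|I|$ has mass $\lesssim\sqrt s\,\rho(I)$.
\item[(b)] At distance at least $s|I|$ from the ends of $I$ we have
$\rho\gtrsim\sqrt s\,\rho_I$.
\item[(c)] If $I$ is cut into $k$ equal pieces $I'$, then
$\sum_{I'}\int_{I'}|\rho-\rho_{I'}|\lesssim k^{-1/2}\rho(I)$.
\end{itemize}
By (\ref{eq}) it suffices to check them for $G_0(\cdot,t)$. Define $G_*$ by
$\sinh G_*=\sqrt{(1-t^2)\max_I(1-x^2)}/\max_I|x-t|$. At a point $x\in I$ of
relative distance $s$ from the ends,
\[
\sqrt s\,G_*\lesssim G_0(x,t)\lesssim G_*\,(1+|I|/|x-t|)^{1/2}.
\]
The left inequality follows from the concavity of $1-x^2$ and of
${\rm arsinh}$. The right one is clear if ${\rm dist}(t,I)\ge|I|$. Otherwise it
follows from $1-x^2\le1-t^2+2|x-t|$, which gives
$G_0\le2\,{\rm arsinh}\sqrt{(1-t^2)/(2|x-t|)}$. These bounds imply (a) and (b).
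They also imply (c), since $G_0$ is monotone on each side of $t$.

If $M=\rho(I)$ is large, cut $I$ into $\lceil M^{0.9}\rceil$ equal pieces. By
(b) and (c), all but a fraction $O(M^{-0.1})$ of them are good: they have mass
$\gtrsim M^{0.05}$, and $\Phi$ is within $M^{-1/4}$ of its linear interpolant
on them. So the sawtooth $S_\theta(t)=\frac12-\{\Phi(t)-\theta\}$ has integral
$O(|I|M^{-\gamma})$ over every subinterval of $I$.

Put $M(x,r)=\rho([x-r,x+r])$ for $|x|\le1$. Integrate by parts on dyadic
intervals and sum with (a). For every interval $J\subset[-1,1]$ and every
$y\ge0$ we obtain
\be\label{tail}
\Big|\int_J\frac{S_\theta(t)\,dt}{x+iy-t}\Big|\lesssim M(x,r)^{-\gamma},
\qquad r=\max(y,{\rm dist}(x,J)).
\ee

Let $f_1$ and $f_2$ be the monic polynomials of degree $n$ which vanish where
$\Phi\in\theta+\mathbb Z$, for $\theta_1=\frac14$ and $\theta_2=\frac34$. An
integration by parts gives $f_1=WA_1a$ and $f_2=WA_2/a$, with
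\[
a(z)=\Big(\frac{z+1}{z-1}\Big)^{1/4},\qquad
A_j(z)=\exp\int_{-1}^1\frac{S_{\theta_j}(t)\,dt}{z-t}.
\]
Boundary values are taken from above. For $|t|\le1$ define $r=r(t)$ by
$M(t,r)=1$. We have $|f_j(t)|\le|f_j(t+ir)|$, while (a) and (b) give
$|W(t+ir)|\lesssim|W(t)|$. By (\ref{tail}),
\be\label{sup}
|f_1/W|(t)\lesssim|a(t+ir)|,\qquad|f_2/W|(t)\lesssim|a(t+ir)|^{-1}.
\ee

Suppose that $I$ has mass $M\ge1$ and distance $\gtrsim|I|$ from $\pm1$. Then
(\ref{sup}) gives $|A_j|\lesssim1$ on $I$. For a linear $\Phi$ on the whole
line, $A_j$ would equal $1-e^{2\pi i(\Phi-\theta_j)}$. On a good piece $I'$ we
compare the exponents of these two functions. The integrals over $I'$ differ by
$O(M^{-\gamma})$ in mean square, because the Hilbert transform is bounded on
$L^2$. The integrals over the complement are $O(M^{-\gamma})$ by (\ref{tail}),
except within $M^{-0.025}|I'|$ of the ends of $I'$. The two oscillating terms
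cancel in the sum, and so
\be\label{two}
\int_I|A_1+A_2-2|^2\lesssim|I|\,M^{-\gamma}.
\ee

\subsection{The phase of the orthogonal polynomial}

For $z=c+iy$, $y>0$, let $K(z)$ be the maximum of
$|q(z)|^2/\int|q|^2e^{-V}$ over complex polynomials of degree less than $n$.
Put
\[
h(z)=\log\big(4\pi y\,K(z)/|W(z)|^2\big).
\]
For $|c|<1$ let $d=1-|c|$ and $\varepsilon(z)=(y/d)^\gamma+M(c,y)^{-\gamma}$.
We claim that
\be\label{h}
h\le\log2\ \mbox{ everywhere},\qquad
|h|\lesssim\varepsilon\ \mbox{ where $\varepsilon$ is small}.
\ee

The function $q/W$ belongs to the Hardy space $H^2$. For real $q$ it is real
outside $[-1,1]$, and $\int_{\mathbb R}(q/W)^2=0$. Its $L^2$ norm outside
$[-1,1]$ is thus at most its norm inside, and this extends to complex $q$.
Cauchy's formula and Cauchy--Schwarz now give $h\le\log2$. Treating the inside
and the outside separately, they give $h\lesssim\sqrt{y/d}$.

For the lower bound take
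\[
q(t)=\frac{f_1(t)f_2(\bar z)-f_2(t)f_1(\bar z)}{(t-\bar z)W(\bar z)},\qquad
Q=q/W .
\]
For $|t-c|\le r_0=\sqrt{yd}$, and also for $t=z$, we have
$a(t)/a(\bar z)=-i+O(r_0/d)$. Hence
$(t-\bar z)Q(t)=-i(A_1+A_2)(t)+O(\varepsilon)$ there. Using (\ref{tail}), and
(\ref{two}) on dyadic intervals about $c$, we find
\[
|Q(z)|=\frac{1+O(\varepsilon)}y,\qquad
\int_{|t-c|\le r_0}|Q|^2=\frac{4\pi}y\,(1+O(\varepsilon)).
\]
There is mass at least $1$ on each side of $c$, so $r(t)\le|t\pm1|+|c\pm1|$.
By (\ref{sup}) we therefore have, on all of $[-1,1]$,
\[
|t-z|^2|Q(t)|^2\lesssim\sum_\pm\Big(1+\frac{|t\pm1|}{|c\pm1|}\Big)^{1/2}
\Big|\frac{c\mp1}{t\mp1}\Big|^{1/2}.
\]
The rest of $[-1,1]$ thus adds $O(1/r_0)$ to $\int|Q|^2$. Outside $[-1,1]$
write $Q$ as the Cauchy integral of its jump. The part of the jump within $d/2$
of $c$ has $L^1$ norm $O(\log(d/y))$, and the remainder has squared $L^2$ norm
$O(1/d)$. The outside therefore adds $O(d^{-1}\log^2(d/y))$. This proves
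(\ref{h}).

Gauss quadrature gives $4\pi yK=|p_n|^2{\cal H}$, where ${\cal H}$ is a
positive combination of Poisson kernels at the zeros of $p_n$. Hence
\[
h=u+\log{\cal H},\qquad u=\log|p_n/W|^2,\qquad
\Delta h=-|\nabla\log{\cal H}|^2 .
\]
Test the last equation against a bump function on the disc of radius $y/2$
about $z$. By (\ref{h}), the Dirichlet integral of $\log{\cal H}$ on a smaller
disc is $O(\varepsilon)$. Harnack's inequality and interior estimates for
harmonic functions give $|\nabla\log{\cal H}|\lesssim\sqrt\varepsilon/y$ near
$z$, and then $|\nabla u(z)|\lesssim\sqrt\varepsilon/y$.

Fix a large constant $C_0$, and define $s_0$ and $s_1$ by $M(c,s_0)=C_0$ and
$s_1=d/C_0$. Suppose that $s_0\le s_1$. By (a),
$\int_{s_0}^{s_1}\sqrt{\varepsilon(c+iy)}\,dy/y\lesssim1$. So $\arg(p_n/W)$
changes by $O(1)$ between $c+is_0$ and $c+is_1$.

We join these two points to the real axis. If $\zeta$ is either of them,
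(\ref{h}) and Harnack's inequality give
\[
|p_n/W|^2(z)\lesssim|p_n/W|^2(\zeta)\,\frac{{\rm Im}\,\zeta}{|{\rm Im}\,z|}
\qquad\mbox{for }|z-\zeta|\lesssim{\rm Im}\,\zeta .
\]
For $\zeta=c+is_1$ use the disc $|z-1|<3d$, slit along $z\le1$. For
$\zeta=c+is_0$ use the disc $|z-c|<4s_0$, and first remove from $W$ the mass
inside it. That mass is $O(1)$, so its removal preserves the bound and changes
arguments by $O(1)$. In each case we have an analytic function which, by the
mean value inequality, is bounded on compact subsets by a constant times its
modulus at $\zeta$. By Jensen's formula and the Borel--Carath\'eodory
inequality it has $O(1)$ zeros there, and its argument varies by $O(1)$ along
the segment from $\zeta$ to $1+d$ or to $c$, respectively. (We may assume that
neither point is a zero.)

At a real point $x$, the boundary value of $\pi^{-1}\arg(p_n/W)$ is the number
of zeros to the right of $x$ minus $\rho([x,\infty))$. At $x=1+d$ it is $0$ or
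$1$. Indeed, for real $q$ of degree at most $n-2$ we have
$\int_{\mathbb R}(t^2-1)(q/W)^2=0$, so that $\int(t^2-1)q^2e^{-V}\le0$. If two
zeros lay outside $[-1,1]$, Gauss quadrature with $q$ vanishing at the others
would contradict this.

This proves (\ref{B}) at $c$ when $s_0\le s_1$. For all other $c$, property (b)
shows that the mass between $c$ and the nearer edge is $O(1)$, and (\ref{B})
follows by monotonicity.

\section{Extremal potentials}

\subsection{Two potentials with the same most probable spectrum}

We place curvature on all scales near a point $c$, in such a way that the
density grows like the square root of the logarithm of the inverse distance.
This is the profile which saturates (\ref{hardy}). The double logarithm then
arises as in the classical example of a continuous function with an unbounded
conjugate \cite{Zy}.

Let $v$ be smooth and even, with $v''\ge2$ and $|v'(x)-2x|\le1/10$. In this
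subsection constants may depend on $\sup_{[-2,2]}v''$. With $C_1$ a large
absolute constant, assume that
\be\label{par}
N^{-1/4}\le c\le1,\qquad C_1(1+\log c^{-1})\le\Lambda\le\tfrac18\log N .
\ee
For $t>c$ write $t=c(1+e^{-\xi})$. Define a smooth, even, convex $u$ by
$u(0)=0$ and
\be\label{u}
u''(t)=\frac1{(t-c)\,\xi^{3/2}}\qquad
\mbox{for }\Lambda\le\xi\le\tfrac14\log N ,
\ee
with a smooth cutoff within one further unit of $\xi$ at each end, and $u''=0$
elsewhere on $t>0$. Then $\sup|u'|\lesssim\Lambda^{-1/2}$. For $V=N(v+u)$,
equation (\ref{eq}) gives $1.9\le b\le2$ and $\rho\gtrsim N$ on $[0,1.8]$. By
(\ref{A}), the gaps which meet $[0,3/2]$ are $O(N^{-3/4})$.

We have $G_0(t,t')\le\log(C/|t-t'|)$ and
$\int_0^\infty\min(\xi,\xi')\,\xi'^{-3/2}d\xi'=4\sqrt\xi$. In the range of
(\ref{u}), formula (\ref{eq}) therefore gives
\be\label{rho0}
\rho\le\rho_0\,\big(1+C\sqrt{\Lambda/\xi}\,\big),\qquad
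\rho_0=\frac{2N}{\pi^2}\sqrt\xi .
\ee

Let $T$ be the union of the gaps contained in that range. Inside each of them
we rearrange $u''$, keeping it smooth and non-negative and keeping its
integral. Moving almost all of it close to the left end defines $u_+$, and
moving it close to the right end defines $u_-$. We extend evenly and put
$V_\pm=N(v+u_\pm)$. The values $V'(y_i)$ have not changed. By (\ref{fek}),
{\em $V_+$ and $V_-$ have the same most probable eigenvalues at $\nu=0$.}

Their equilibrium measures differ. On $t>0$ we have $V_+'\ge V_-'$, and so
$b_+\le b_-$. On $T$, up to an error as small as we please in $L^1$,
\[
V_+'-V_-'=\big(1+O(N^{-1/4})\big)\,Nu''/\sigma ,
\]
since $t-c\ge N^{-1/2}$ there. Apply (\ref{green}) to $\Phi_+-\Phi_-$ with
$\alpha=b_+$. This function is non-negative beyond $b_+$, and
$G(c,t)\ge\xi-C$ on $T$, with an absolute constant $C<\Lambda$. Using
$1/\sigma\ge2/\rho_0-\sigma/\rho_0^2$ we get
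\[
\Phi_+(c)-\Phi_-(c)\ge\frac1{2\pi^2}\int_T(\xi-C)\,Nu''
\Big(\frac2{\rho_0}-\frac\sigma{\rho_0^2}\Big)dt-1 .
\]
The coefficient of $\sigma$ has supremum and total variation $O(N^{-1/2})$. By
(\ref{A}) we may replace $\sigma$ by $\rho$ at a cost $O(1)$. Then (\ref{rho0})
gives
\be\label{gain}
\Phi_+(c)-\Phi_-(c)\ge\frac14\int_\Lambda^{\frac14\log N}
\Big(1-C\sqrt{\frac\Lambda\xi}\Big)\frac{d\xi}\xi-C
\ge\frac14\log\frac{\log N}\Lambda-C' .
\ee

\subsection{A prescribed level}

Let $k\le N/2$. Take $v=x^2$ and $\Lambda=C_2\log(2N/k)$, with $C_2$ large. If
$\Lambda>\frac18\log N$, then $\Omega_k$ is bounded, and the Gaussian potential
proves the lower bound of Theorem 1. Otherwise $N$ is large and $k\ge N^{0.9}$.

The potential $N(v+u)$, and with it $y_{N+k}$, depends continuously on
$c\in[N^{-1/4},1]$. For all these $c$ we have $b\ge1.9$, and
$\Phi(c)\lesssim N\sqrt c$ by (a). Thus (\ref{A}) shows that $y_{N+k}>c$ at
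$c=N^{-1/4}$. Comparison with the semicircle by (\ref{green}) gives
$\Phi(1)\ge0.6N$, so that $y_{N+k}<c$ at $c=1$. Choose $c$ with $y_{N+k}=c$.
Then $k\lesssim N\sqrt c$, and (\ref{par}) holds if $C_2$ is large enough.

Now (\ref{gain}), and (\ref{A}) applied to $V_-$, give
\[
\Phi_+(c)-k\ge2\Omega_k+\Phi_-(c)-k-C\ge\Omega_k-C' .
\]
By (\ref{B}) and section \ref{sect:red}, the potential $V_+$ has
$\lag_k\ge\Omega_k-C_\nu$. This completes the proof of Theorem 1.

\subsection{A single potential}

We build $v$ in stages, with $c=1$ and $\nu=0$, starting from $v_0=x^2$. Given
$v_{j-1}$, choose first $\Lambda_j\ge j$ and then $N_j>N_{j-1}$, and put
$v_j=v_{j-1}+u_+$. Let $k_j$ be the first level whose most probable position
exceeds $1$. By (\ref{gain}), (\ref{A}) and (\ref{B}), the potential $N_jv_j$
has
\[
\lag_{k_j}\ge\tfrac18\log\log N_j-C(v_{j-1},\Lambda_j)
\ge\big(\tfrac18-\tfrac1j\big)\log\log N_j+1
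\]
once $N_j$ is large enough.

At this fixed size the zeros are simple, and they and the maximum depend
continuously on the potential. So there is $\ep_j>0$ such that adding to $v_j$
an even convex function with derivative bounded by $\ep_j$ lowers $\lag_{k_j}$
by at most one. The $i$th increment has derivative $O(\Lambda_i^{-1/2})$. We
choose the $\Lambda_i$ so large that these bounds add up to less than
$\min(\ep,1/10)$, and to less than $\ep_j$ over $i>j$.

The $v_j'$ then converge uniformly. The supports of the added curvatures shrink
to $\pm1$, so the limit $v$ is $C^1$ and is smooth elsewhere. Its upper limit
in Theorem 2 is at least $\frac18$ for $\nu=0$, and hence for every $\nu$ by
section \ref{sect:red}. By Theorem 1 it is at most $\frac18$. This proves
Theorem 2.

\section{Conclusions and outlook}

We have determined, up to a constant depending only on the topological charge,
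how far trapping can fail in the lower half of the spectrum of a chiral unitary
ensemble with an even convex potential. For $k\le N^{1-\ep}$ the lag is at most
$\frac18\log(1/\ep)+C_\nu$, however rough the potential may be. This range
includes the microscopic region, and also the first $\sqrt N$ levels, which
\cite{JLOS} associates with the Thouless energy. In the bulk no bound
independent of $N$ exists, even for a fixed $C^1$ potential close to the
Gaussian one. The worst case is $\frac18\log\log N+O(1)$.

This growth is far too slow to be seen in a simulation. Its significance is
that log-concavity alone cannot yield a correspondence with bounded shift
between zeros and most probable eigenvalues. The obstruction lies on the side
of the eigenvalues: by (\ref{A}) and (\ref{gain}), $\frac18\log\log n+O(1)$ is
also the worst deviation of the counting function of $n$ weighted Fekete points
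from that of the equilibrium measure, for even $n$ and smooth even convex
fields.

Our lower bound does not cover $k>N/2$, and we expect the true worst case to
decrease again very close to the upper edge. We have also treated only one
flavour. With several degenerate flavours the zeros leave the imaginary axis,
and the appropriate notion of lag remains to be found.

\end{document}
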